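# Exact tests and a sharp detection limit for the dimension of the non-Gaussian subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian component analysis splits $p$-variate data into a $q$-variate signal and independent Gaussian noise. We determine how many signal dimensions affine invariant inference can establish from $n$ observations when $p/n\to\gamma$. The answer is the rank $r(\gamma)$ of the largest maximizer of an explicit function of a $q\times q$ matrix. One test, which keeps its level at every sample size and for every signal distribution, rejects all smaller dimensions. Conversely, for smooth signal densities the invariant part of the data is mutually contiguous to that of a model with only $r(\gamma)$ signals.

*Index terms:* Affine invariance, contiguity, non-Gaussian component analysis, order determination.

## I. Introduction

We work in the non-Gaussian component analysis (NGCA) model [2]. The rows of the $n\times p$ data matrix $X$ are independent copies of
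$$x=A\begin{pmatrix}z\\ \varepsilon\end{pmatrix}+b .$$
The signal $z\in\mathbb R^q$ has distribution $P$ and is independent of the noise $\varepsilon\sim N_{p-q}(0,I)$. The nonsingular matrix $A$, the vector $b$ and $P$ are unknown, and $q$ is the smallest dimension for which such a representation exists. The components of $z$ may be dependent. The hypotheses of interest are
$$H_{0,k}:\ q\le k .$$

Nordhausen, Oja, Tyler and Virta [1] gave asymptotic and bootstrap tests for $q$ based on fourth order blind identification (FOBI); see also [3]. Resampling tests for general scatter pairs and for projection indices followed in [4] and [5]. These tests are approximate and designed for fixed $p$, and they detect only signals to which the chosen scatters or index respond.

When $p$ is proportional to $n$, even pure noise has non-Gaussian projections [6], [7]. The closest result on $q$ in this regime is [8]. It gives a consistent estimate for sub-Gaussian data with identity covariance, under a separation condition and for sufficiently small $p/n$.

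Here we find the exact limit, for unknown mean, covariance and signal distribution. The limit is given by a variational formula of the type known from compressed sensing and generalized linear models [9], [10]. We derive it by interpolation and cavity arguments in the tradition of [11], [12].

The main difficulty is the converse. Contiguity to pure noise below a recovery threshold is known in several planted models [13], [14]. Here the null model itself contains a signal, which is detectable but only partly recoverable, and which may be dependent on the components under test.

Section II introduces a statistic with a finite-sample null bound, and Section III makes the test adaptive. The main theorem is stated in Section IV and illustrated in Section V. Section VI discusses limitations, and the Appendix contains the proofs of the theorems.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the Loewner order, $\mathcal I$ for mutual information and KL for Kullback–Leibler divergence. The sample covariance matrix of the rows of $Z$, with divisor $n$, is $\Sigma(Z)$. The orthogonal projection onto $L$ is $\Pi_L$, and $L\ominus L'$ is the orthogonal complement of $L'$ in $L$. The letter $w$ always denotes fresh standard normal noise.

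## II. Test statistic for the dimension

Let $L\subset\mathbb R^n$ be spanned by the vector $\mathbf 1$ and the columns of $X$. For data of full rank, a statistic is affine invariant exactly when it depends on $X$ only through $L$.

Fix $0\le k<p$ and $1\le j\le n-1-p$. Append $j$ independent standard normal columns to $X$, and let $L^+$ be the enlarged span. Using only $L^+$ and independent randomization, select a $(k+1)$-dimensional subspace $\mathcal E$ of $L^+\ominus\mathbf 1$. For example, $\mathcal E$ may be spanned by $k+1$ centered components of the enlarged data, found by FOBI or by any pair of scatter matrices. Define
$$T_k=\min_{e\in\mathcal E,\ |e|=1}|\Pi_Le|^2 ,$$
and put $T_k=0$ if $\dim L\le p$. This is the smallest squared canonical correlation between the selected components and the original variables.

The use of artificial variables for order determination is due to Luo and Li [15]. In the NGCA model it can be calibrated without any approximation.

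**Theorem 1.** *Under $H_{0,k}$, for every signal distribution and every selection rule, $T_k$ is stochastically no larger than a $\mathrm{Beta}\big(\frac{p-k}2,\frac j2\big)$ variable.*

The upper tail probability $\hat p$ of this Beta law at $T_k$ is therefore a valid $p$-value.

## III. Adaptive test for dimension

List as $P_1,P_2,\dots$ all finite mixtures of nonsingular normal laws with rational parameters. Let $P_l$ have dimension $q_l$ and density $f_l$. If $k<q_l\le p+j$, draw an $n\times q_l$ matrix $\tilde Z$ with columns in $L^+$ from the density proportional to
$$\det\Sigma(\tilde Z)^{(n-1-p-j)/2}\prod_{i=1}^nf_l(\tilde z_i).\tag{1}$$
Let $\mathcal E$ be spanned by its first $k+1$ centered columns, and call the resulting $p$-value $\hat p_{jl}$. Using the calibration and averaging of [16], put
$$e_k=\frac1n\sum_{j,l}2^{-l}\,E\Big[\tfrac12\hat p_{jl}^{-1/2}\,\Big|\,X\Big],\qquad \hat q=\min\{k:e_k<n\}.$$
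The sum is over the admissible pairs $(j,l)$, and $e_k=0$ if $k=p$ or $\dim L\le p$. Theorem 1 gives $Ee_k\le1$ under $H_{0,k}$, and Markov's inequality yields the following.

**Corollary 1.** *For all $n$, $p$ and $P$, the affine invariant test that rejects $H_{0,k}$ when $e_k\ge1/\alpha$ has level $\alpha$, and $\mathbb P(\hat q>q)\le1/n$.*

## IV. The detectable dimension

From now on $P$ is fixed and $p/n\to\gamma$. We write $\delta=1-\gamma$ and use two conditions.

**(A)** $P$ has mean zero, identity covariance, finite fourth moments and a density $f$ with $D(P):=\mathrm{KL}(P\|N(0,I))<\infty$.

**(B)** $f$ is positive, and $\log f$ has bounded continuous second derivatives.

After standardization, both hold for finite normal mixtures with a common covariance matrix, for skew-normal laws, and for multivariate $t$ laws with more than four degrees of freedom.

For a $q\times q$ matrix $S\succeq0$, let $y_S=S^{1/2}z+w$ and $\mathcal I(S)=\mathcal I(z;y_S)$, and define
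$$\Phi_\gamma(S)=\frac\delta2\log\det\Big(I+\frac S\delta\Big)-\mathcal I(S).$$
Lemma 5 shows that, under (A) and for $0<\gamma<1$, this function has a largest maximizer $S_\gamma$ in the Loewner order. We call
$$r(\gamma)=\operatorname{rank}S_\gamma$$
the *detectable dimension*. It is nonincreasing and equals $q$ for small $\gamma$, and we set $r(0)=q$.

Rotate the signal so that $z=(u',v')'$, where $u$ holds the $r(\gamma)$ coordinates in the range of $S_\gamma$. Let $Q$ be the law of $u$. Write $\mathbb P_P$ and $\mathbb P_Q$ for the laws of $L$ in the $p$-variate models with signals $P$ and $Q$. The second model replaces $v$ by noise.

**Theorem 2.** *Assume (A). Let $p/n\to\gamma\in[0,1)$, where $\gamma$ is not one of the at most $q$ jump points of $r$.*

*(i) For $k<r(\gamma)$, there is $c>0$ such that $\mathbb P_P(e_k\ge e^{cn})\to1$.*

*(ii) If (B) holds, then $\mathbb P_P$ and $\mathbb P_Q$ are mutually contiguous.*

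*(iii) If $r(\gamma)=0$, or if $u$ and $v$ are independent, then the total variation distance between $\mathbb P_P$ and $\mathbb P_Q$ tends to zero. Condition (B) is not needed here.*

The model with signal $Q$ satisfies $H_{0,k}$ for all $k\ge r(\gamma)$. This gives the optimality statement.

**Corollary 2.** *Under the conditions of (ii) or (iii), and for any $\alpha\in(0,1)$, an affine invariant level $\alpha$ test of $H_{0,k}$ with power tending to one at $P$ exists if and only if $k<r(\gamma)$. Moreover, $\hat q\to r(\gamma)$ in probability. If $r(\gamma)<q$, no affine invariant estimate of the dimension is consistent at both $P$ and $Q$.*

By (i) and Corollary 1 alone, $\hat q$ is consistent under (A) whenever $p/n\to0$. This includes the setting of [1] for such signals, with no condition on kurtosis.

## V. Three examples

Write $\gamma_*(P)=\sup\{\gamma:\max\Phi_\gamma>0\}$. Put $C_S=\mathrm{Cov}(z\mid y_S)$ and $M_S=EC_S$. We use the standard derivative formulas [17], [18]: for $B\succeq0$, at $t=0$,
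$$\partial_t\,\mathcal I(S+tB)=\tfrac12\operatorname{tr}(BM_S),\qquad \partial_t^2\,\mathcal I(S+tB)=-\tfrac12E\operatorname{tr}(BC_SBC_S).\tag{2}$$
The first requires second moments and the second fourth moments. Both hold conditionally on side information.

**E1. All or nothing.** Lemma 5 shows that $E(v\mid u)=0$. If no proper nonzero subspace has this property, then $r(\gamma)\in\{0,q\}$. For $\gamma<\gamma_*(P)$ the whole dimension is then found, and for $\gamma>\gamma_*(P)$ no invariant test of normality has limiting power above its level.

For three spherical normal groups with a common variance and noncollinear means, moment generating functions show when such a subspace can exist. The weighted average of two of the means must be the foot of the altitude from the third. This fails in model M1 of [1], which therefore has a single threshold.

**E2. Independent components.** Let the components of $z$ be independent, with thresholds $\gamma_1,\dots,\gamma_q$, as in model M3 of [1]. Away from these values,
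$$r(\gamma)=\#\{i:\gamma_i>\gamma\}.$$
To see this, take a spectral decomposition $S=\sum_ls_lb_lb_l'$ and integrate (2) along $\sum_l\min(s_l,t)b_lb_l'\preceq tI$. Since $M_{tI}$ is diagonal,
$$\Phi_\gamma(S)\le\sum_{l,i}b_{li}^2\,\Phi_{\gamma,i}(s_l)\le\sum_i\max\Phi_{\gamma,i},$$
where $\Phi_{\gamma,i}$ belongs to component $i$. A diagonal $S$ attains the bound. At any maximizer, therefore, $b_{li}\ne0$ forces $s_l$ to maximize $\Phi_{\gamma,i}$, which proves the claim.

**E3. An undetectable component that depends on a detectable one.** Let $u$ be scalar with threshold above $\gamma>0$. Let $v=\sigma w+\epsilon\eta$ have unit variance, where $|\eta|\le1$ and $\eta$ is symmetric given $u$. Three normal groups at the corners of a thin isosceles triangle, with equal weights at the base, are an example.

By symmetry, $S_\gamma=\mathrm{diag}(s_1,s_2)$. The conditional variance of $v$ given $u$ and $\sqrt s\,v+w$ is always at most $1+\epsilon^2$. Lemma 5(a) and (2) therefore give
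$$(1+s_2/\delta)^{-1}\ge\max\big\{(\sigma^{-2}+s_2)^{-1},\ e^{-(1+\epsilon^2)s_2}\big\}.$$
For small $\epsilon$ this forces $s_2=0$. Hence $r(\gamma)=1$, and part (ii) of Theorem 2 applies to the triangle although $u$ and $v$ are dependent.

## VI. Final remarks

The test of Section II costs one run of the chosen component method. The statistic $e_k$ establishes what is statistically possible, and we do not claim that it can be computed in polynomial time. Low-degree bounds for related planted vector problems [19] suggest that efficient methods need much larger samples.

The converse is proved for affine invariant procedures. We have not treated the jump points of $r$, nor removed (B) when $u$ and $v$ are dependent.

## VII. Appendix: Proofs

By invariance we take $A=I$ and $b=0$. Then $L$ is spanned by $\mathbf 1$, the signal matrix $Z$ with rows $z_i'$, and independent normal columns. Positive constants $c$ and $C$ may change from line to line.

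### A. Proof of Theorem 1

Pad $Z$ with noise columns until it has $k$ columns. If $(\mathbf 1,Z)$ is rank deficient, then $T_k=0$. Otherwise, given $(Z,L^+,\mathcal E)$, the space $L^+\ominus L$ is a uniform $j$-dimensional subspace of $L^+\ominus\mathrm{span}(\mathbf 1,Z)$, which has dimension $p+j-k$.

Since $\dim\mathcal E=k+1$, we can use $(Z,\mathcal E)$ to choose a unit vector $e\in\mathcal E$ orthogonal to $Z$. Then $T_k\le|\Pi_Le|^2$, and the right side has the stated Beta law. ∎

### B. The likelihood and its increments

Assume (A). Let $m=n-1-p$, and let $\mu$ be the law of $L$ for Gaussian data.

**Lemma 1.** *With respect to $\mu(dL)$ and Lebesgue measure on $L^q$, the pair $(L,Z)$ has density*
$$e^{\ell(Z)}=c_{n,p,q}\det\Sigma(Z)^{m/2}\prod_{i=1}^nf(z_i),\qquad c_{n,p,q}=\prod_{i=0}^{q-1}\frac{(\pi n)^{m/2}\,\Gamma(\frac{p-i}2)}{\Gamma(\frac{n-1-i}2)}.$$
*In particular, $\Lambda_P(L):=d\mathbb P_P/d\mu=\int_{L^q}e^\ell$.*

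*Proof.* By a change of measure for $Z$, it suffices to treat standard normal $f$. Given $L$, the law of $Z$ is then invariant under rotations of $L$ fixing $\mathbf 1$. Its row mean is $N(0,I/n)$, and $n\Sigma(Z)$ is an independent Wishart matrix with $n-1$ degrees of freedom. The standard normal law on $L^q$ has the same description with $p$ degrees of freedom. The ratio of the two Wishart densities gives the formula. ∎

We use two kinds of auxiliary information in the analysis.

- *Side information* $\Omega$ consists of $\omega_i=h(z_i)+w_i$, $i\le n$, for a square integrable vector function $h$, possibly zero.
- A *hint* is $Y=(\tau,z_1+w_1,\dots,z_\tau+w_\tau)$, with $\tau$ uniform on $\{0,\dots,\kappa-1\}$. Here $\kappa\to\infty$ is any integer sequence with $\kappa=O(\log n)$. The hint carries at most $q\kappa$ nats about $Z$. This is the pinning device of [20].

Let $\langle\cdot\rangle$ denote expectation given $(L,\Omega,Y)$. *Replicas* $Z^1,Z^2,\dots$ are independent draws of $Z$ from this conditional law, and $Z$ itself may be counted as one of them. Put $\hat R=\langle Z\rangle'\langle Z\rangle/n$. This matrix is uniformly integrable, and its limits in law satisfy $0\preceq R\preceq I$.

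**Lemma 2.** *Uniformly in $p$ and $h$, both $Z^{1\prime}Z^2/n-\hat R$ and $Z'\langle Z\rangle/n-\hat R$ tend to zero in probability.*

*Proof.* Let $C_{ij}$ be the conditional covariance of $z_i$ and $z_j$. By linear regression, one more row in the hint lowers $E\operatorname{tr}C_{nn}$ by at least
$$E\big[|C_{n,\tau+1}|^2/(1+\operatorname{tr}C_{\tau+1,\tau+1})\big].$$
Summed over the values of $\tau$, these reductions are at most $q$. Exchangeability and Cauchy–Schwarz give $E|C_{n,n-1}|\le\sqrt{q(q+1)/\kappa}$.

The variables $|C_{ij}|^2\le\langle|z_i|^4+|z_j|^4\rangle$ are uniformly integrable, so $\chi=n^{-2}\sum_{i,j}|C_{ij}|^2$ tends to zero in mean. Both differences in the lemma have conditional second moment at most $C(\chi+\chi^{1/2}\operatorname{tr}\hat R)$. ∎

Define
$$K(n,p)=E\,\mathrm{KL}\big(\mathrm{law}(L\mid\Omega,Y)\,\|\,\mu\big),\qquad \tilde K(n,p)=K(n,p)-\tfrac m2a_n,$$
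where $a_n=E\log\det\Sigma(Z)$. Data processing gives $0\le K\le nD(P)+n\mathcal I(z;\omega)+q\kappa$.

We also have $a_n\to0$. Indeed, $-\log\det(\frac n{n-1}\Sigma(Z))$ is a reverse submartingale with nonnegative means and limit zero. It is integrable for large $n$ by the entropy inequality, because $D(P)<\infty$ and a Wishart determinant has a finite negative moment.

Finally, put
$$\Phi^h_\gamma(S)=\Phi_\gamma(S)+\mathcal I(y_S;\omega),\qquad H(R)=-\tfrac12\log\det(I-R)-\tfrac12\operatorname{tr}R,$$
$$\Delta(n,p)=\tilde K(n+1,p)-\delta\tilde K(n,p)-\gamma\tilde K(n,p-1).$$

**Lemma 3.** *Suppose that $p\to\infty$ and $\hat R\to R$ in law, and let $S=\delta R(I-R)^{-1}$.*

*(a) $\liminf[K(n,p-1)-K(n,p)]\ge EH(R)$, even if $h$ varies with $n$.*

*(b) If $h$ is fixed and $p/n\to\gamma\in(0,1)$, then $\limsup\Delta(n,p)\le E\Phi_\gamma^h(S)$. The integrand is $-\infty$ where $I-R$ is singular.*

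*(c) Suppose in addition that $h=0$ and that $R\prec I$ is constant. Take finitely many replicas in the model with $n+2$ observations. The tuples formed by their rows $n+1$ and by their rows $n+2$ are asymptotically independent. Each converges in law to conditionally independent draws of $z$ given $y_S$.*

*Proof.* (a) The span with one noise column fewer is a hyperplane of $L$. Let $\nu$ be its unit normal, with a random sign. By the chain rule, the difference in (a) is the mean divergence of the law of $\nu$ given $(L,\Omega,Y)$ from the uniform law on the sphere of $L\ominus\mathbf 1$.

Given $Z$ as well, $\nu$ is uniform on the sphere of $L\ominus\mathrm{span}(\mathbf 1,Z)$. By Lemma 2, $\sqrt{p/n}\,\langle Z\rangle'\nu$ therefore converges, jointly with $\hat R$, to $N(0,R-R^2)$. Under the uniform law the limit is $N(0,R)$. The divergence between these normal laws is $H(R)$, so data processing and lower semicontinuity prove (a).

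For (b) and (c), add $s\in\{1,2\}$ observations. Each $a\in L$ extends to the vector $(a',a'J)'$ of the new span, where $J$ has columns
$$J_i=\mathbf 1/n+X_c(X_c'X_c)^{-1}(x_{n+i}-\bar x),\qquad i\le s,$$
and $X_c$ is the centered data matrix. The new signal rows are $\zeta_i=Z'J_i$.

Define a reference law $\mathbb P_*$ as follows. The old variables keep their law, $J$ is drawn given $L$ as for Gaussian data, and the new $\omega_i$ are drawn independently from their marginal law. The centered part of $J$ is then rotation invariant in $L\ominus\mathbf 1$, and $J'J\to(\gamma/\delta)I_s$. By Lemma 2, the vectors $\zeta_i^b=Z^{b\prime}J_i$ converge jointly under $\mathbb P_*$ to
$$\theta_i+\big((I-R)/\delta\big)^{1/2}w_i^b,$$
where the $\theta_i$ are independent $N(0,R/\delta)$ given $R$. Each single $\zeta_i^b$ converges in total variation, by the density formula for projections of a sphere. Lusin's theorem therefore lets us apply the measurable functions $f$ and $h$ in this limit.

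Let $k(\omega\mid z)$ be the density of the side channel relative to the law of $\omega$. By Lemma 1, the true law has density
$$\lambda=e^{\ell_{n+s}-\ell_n}\det(I+J'J)^{q/2}\prod_ik(\omega_i\mid\zeta_i)$$
with respect to $\mathbb P_*$. The ratio of the constants $c_{n,p,q}$ tends to $(2\pi e^\delta)^{qs/2}$, and the Jacobian tends to $\delta^{-qs/2}$. The covariance determinants contribute $\exp\{\frac\delta2\sum_i(|\zeta_i|^2-q)+o_P(1)\}$. Hence
$$\lambda=\prod_i\rho(\zeta_i,\omega_i)+o_P(1),\qquad \rho(z,\omega)=k(\omega\mid z)f(z)/\phi_\delta(z),$$
where $\phi_\delta$ is the $N(0,I/\delta)$ density.

The limit has mean one, so $\lambda$ is uniformly integrable. Averages over replicas thus approximate $\langle\lambda\rangle$ in $L^1$, uniformly in $n$. It follows that $\langle\lambda\rangle$ converges, jointly with the other variables, to $\prod_i\bar\rho_i$, where $\bar\rho_i=E_*[\rho(\zeta_i,\omega_i)\mid R,\theta_i,\omega_i]$.

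Tilting the limit law by $\rho$ gives $(\zeta,\omega)$ the law of $(z,\omega)$ and leaves $\theta\mid\zeta\sim N(R\zeta,R(I-R)/\delta)$. Observing $\theta$ is therefore equivalent to observing $y_S$.

(c) The law of $b$ replicas in the enlarged model has density $\lambda^1\cdots\lambda^b/\langle\lambda\rangle^{b-1}$, where $\lambda^a$ is $\lambda$ evaluated at $Z^a$. Its limit has mean one and factorizes over $i$. Le Cam's third lemma proves (c).

(b) Take $s=1$. The chain rule gives
$$K(n+1,p)-K(n,p)=E_*\lambda\log\lambda-E_*\Big[\lambda\log\frac\lambda{\langle\lambda\rangle}-\lambda+\langle\lambda\rangle\Big].$$
The quantity $1+|J|^2$ is the ratio of the Gram determinants of $(\mathbf 1,X)$ with $n+1$ and $n$ rows. Under the true law, the latter determinant is distributed as $n^{q+1}\det\Sigma(Z)\prod_{i=q+1}^p\chi^2_{n-i}$. Thus $E\log(1+|J|^2)\to-\log\delta$, and
$$E_*\lambda\log\lambda=E_*\rho\log\rho+\tfrac{m+1}2a_{n+1}-\tfrac m2a_n+o(1).$$
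The integrand in square brackets is nonnegative and lower semicontinuous. Fatou's lemma gives
$$\limsup[\tilde K(n+1,p)-\tilde K(n,p)]\le E_*\bar\rho\log\bar\rho<\infty .$$
Given $R\prec I$, the last expectation equals
$$\mathcal I(y_S;\omega)+\mathrm{KL}\big(\mathrm{law}(y_S)\|N(0,I+S/\delta)\big)=\Phi^h_\gamma(S)+\gamma H(R).$$
Subtracting $\gamma$ times the bound in (a) proves (b). ∎

### C. The variational problem

The quantity $\frac12\log\det(I+S)-\mathcal I(S)$ is the divergence of $y_S$ from normality, so it lies in $[0,D(P)]$. Hence $\Phi_\gamma(S)\to-\infty$ as $|S|\to\infty$, locally uniformly in $\gamma\in(0,1)$. The set $\mathcal M_\gamma$ of maximizers is therefore nonempty and compact, and $\Phi^*_\gamma=\max\Phi_\gamma$ is locally Lipschitz.

**Lemma 4.** *If $p/n\to\gamma\in(0,1)$, then $K(n,p)/n\to\max\Phi_\gamma^h$. The same holds without the hint.*

*Proof.* The hint changes $K$ by at most $q\kappa$.

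For the upper bound, consider the random walk that moves from $(n'+1,p')$ to $(n',p'-1)$ with probability $\gamma$, and to $(n',p')$ otherwise. A step lowers $\tilde K$ by $\Delta(n',p')$ on average. Start at $(n,p)$, and stop when $n'\le\epsilon n$ or $|p'-\gamma n'|>|p-\gamma n|+n^{2/3}$. The second alternative has probability $o(1)$.

Applied along subsequences, Lemma 3(b) gives $\Delta\le\max\Phi_\gamma^h+o(1)$ uniformly before stopping. Hence $K(n,p)\le n\max\Phi_\gamma^h+C\epsilon n+o(n)$.

For the lower bound, fix $S$ and $\delta_1<\delta$, and also observe $y_{tS}$ for every row. Let $G(p',t)$ be the mean divergence, given $(\Omega,Y)$, of the $p'$-variate span and these observations from $\mu\otimes N(0,I)$. Then $G(p',0)=K(n,p')$, and by (2),
$$\partial_tG=\tfrac n2E\operatorname{tr}(S\hat R),\qquad G(n-1,1)\ge n\big[\tfrac12\operatorname{tr}S-\mathcal I(z;y_S\mid\omega)\big].$$
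The inequality $\log x\le x-1$, applied to the eigenvalues of $(I-R)(I+S/\delta_1)$, gives
$$2\delta_1H(R)\ge\operatorname{tr}(SR)-\beta,\qquad\beta=\operatorname{tr}S-\delta_1\log\det(I+S/\delta_1).$$
Let $N_t$ be an independent Poisson process of rate $\delta_1n$, stopped at $m$. It reaches $m$ before time 1 with probability $o(1)$. Lemma 3(a), again along subsequences, yields
$$\frac d{dt}EG(n-1-N_t,1-t)\ge-\frac{n\beta}2-o(n)$$
uniformly in $t$. As $K(n,\cdot)$ is nonincreasing, integration gives
$$\liminf K(n,p)/n\ge\tfrac{\delta_1}2\log\det(I+S/\delta_1)-\mathcal I(z;y_S\mid\omega).$$
The right side tends to $\Phi^h_\gamma(S)$ as $\delta_1\uparrow\delta$. ∎

Write $\mathrm{mmse}_S(h)=E|h(z)-E(h(z)\mid y_S)|^2$. Functions of a row are applied to matrices row by row.

**Lemma 5.** *(a) Every $S\in\mathcal M_\gamma$ satisfies $M_S=(I+S/\delta)^{-1}$. If $u$ and $v$ are the coordinates in its range and kernel, then $E(v\mid u)=0$.*

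*(b) If $p/n\to\gamma$ and $W$ is any random element with $\mathcal I(Z;W\mid L)=o(n)$, then*
$$\liminf\tfrac1nE\big|h(Z)-E(h(Z)\mid L,W)\big|^2\ge\min_{S\in\mathcal M_\gamma}\mathrm{mmse}_S(h).$$

*(c) The set $\mathcal M_\gamma$ has a largest element $S_\gamma$. It is nonincreasing in $\gamma$, has rank $q$ for small $\gamma$, and is the only maximizer for almost every $\gamma$.*

*Proof.* (a) By (2), twice the gradient of $\Phi_\gamma$ is $B=(I+S/\delta)^{-1}-M_S$. Maximality gives $B\preceq0$ and $\operatorname{tr}(SB)=0$, so $B$ is supported on $\ker S$. There it equals the compression of $I-M_S\succeq0$, and hence $B=0$. In particular $E(v\mid y_S)=0$. Taking Fourier transforms removes the noise and gives $E(v\mid u)=0$.

(b) Use the side information $\omega=\sqrt t\,h(z)+w$. Since $\mathcal I(Z;\Omega\mid L)=n\mathcal I(z;\omega)-\mathcal I(L;\Omega)$, Lemma 4 gives, as $t\downarrow0$,
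$$\lim_n\tfrac1n\mathcal I(Z;\Omega\mid L)=\min_S\big[\Phi^*_\gamma-\Phi_\gamma(S)+\mathcal I(z;\omega\mid y_S)\big]=\tfrac t2\min_{\mathcal M_\gamma}\mathrm{mmse}_S(h)+o(t).\tag{3}$$
The last step holds because the minimizers approach $\mathcal M_\gamma$, and because $\mathcal I(z;\omega\mid y_S)/t\to\frac12\mathrm{mmse}_S(h)$ locally uniformly, by (2) and Dini's theorem. On the other hand,
$$\mathcal I(Z;\Omega\mid L)\le\mathcal I(Z;W\mid L)+\tfrac t2E|h(Z)-E(h(Z)\mid L,W)|^2 .$$
Letting $n\to\infty$ and then $t\to0$ proves (b).

(c) Let $\bar M_n(B)$ be the mean conditional covariance of a row of $Z$, given $L$ and an observation $y_B$ of every row. It is nonincreasing in $B$. Pass to a subsequence along which $\bar M_n(tI)$ converges for all rational $t>0$, and let $\bar M$ be the monotone limit of these limits as $t\downarrow0$.

Any $B\succ0$ lies between positive multiples of $I$. Thus (2) and (3), with $h(z)=B^{1/2}z$, give
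$$\operatorname{tr}(B\bar M)=\min_{S\in\mathcal M_\gamma}\operatorname{tr}(BM_S).$$
Hence $\bar M\preceq M_S$ for all maximizers, and the choice $B=I$ shows that equality holds for one of them. By (a), that maximizer is the largest. Adding noise columns increases $\bar M_n$, which proves monotonicity in $\gamma$.

Next, $\partial_\delta\Phi_\gamma(S)=H(S(\delta I+S)^{-1})$. Wherever $\Phi^*_\gamma$ is differentiable, this value is the same for all maximizers. Since $H$ is strictly increasing in the Loewner order, they all equal $S_\gamma$.

Finally, the nested ranges of $S_\gamma$ are constant for small $\gamma$. If $Q$ is the corresponding marginal, then $\Phi^*_\gamma\le D(Q)$. Lower semicontinuity of KL gives $\liminf_{\gamma\to0}\Phi^*_\gamma\ge D(P)$. By the chain rule, $P$ is then the product of $Q$ and a standard normal law. Minimality of $q$ forces full rank. ∎

Call $\gamma$ *regular* if the maximizer is unique. From now on replicas are drawn given $(L,Y)$, with no side information.

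**Lemma 6.** *Let $p/n\to\gamma$, with $\gamma$ regular. Then $\hat R\to R_\gamma:=I-M_{S_\gamma}$ in probability. For fixed $b$, the empirical law of the rows $(z_i^1,\dots,z_i^b)$ converges in probability to the law of $b$ conditionally independent draws of $z$ given $y_{S_\gamma}$.*

*Proof.* Run the walk of Lemma 4 for $\lceil\epsilon n\rceil$ steps from $(n,p+\lceil\epsilon n\rceil)$. By that lemma, the expected sum of the $\Delta$'s is
$$n\big[\Phi^*_{\gamma+\epsilon}-(1-\epsilon)\Phi^*_{\gamma+\epsilon/(1-\epsilon)}\big]+o(n)=\epsilon n\big[\Phi^*_\gamma+O(\epsilon)\big]+o(n).$$
Letting $\epsilon\to0$ slowly, we find $n'\le n$ and $p'\ge p$ with $n'/n\to1$, $p'/n\to\gamma$ and $\Delta(n',p')\ge\Phi_\gamma^*-o(1)$. Lemma 3(b) and uniqueness force $\hat R\to R_\gamma$ in the $(n',p')$ model.

That model arises from the $(n,p)$ model by deleting rows and adding noise columns. Let $\bar Z$ be its conditional mean of $Z$, with zeros in the deleted rows. Then
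$$E|\langle Z\rangle-\bar Z|^2=E|\langle Z\rangle|^2-E|\bar Z|^2=o(n),$$
because Lemma 5(b) bounds the first term by $n\operatorname{tr}R_\gamma+o(n)$. This proves the first claim. The second follows from Lemma 3(c), exchangeability and Chebyshev's inequality. ∎

Every row of a replica has the fixed law $P$. By Lusin's theorem and truncation, Lemma 6 therefore extends to averages of products of measurable functions of single rows, provided the product is dominated by a sum of integrable functions of single rows. Factors $\langle h(z_i)\rangle$ with bounded $h$ are also allowed, since averages over further replicas approximate them.

### D. Proof of Theorem 2(i)

Choose a regular $\gamma^+>\gamma$ with $r(\gamma^+)>k$, and take $j=\lfloor\gamma^+n\rfloor-p$. Rotate $z$ so that $R_{\gamma^+}$ is diagonal with its first $k+1$ entries positive.

Suppose first that $\mathcal E$ is formed from a replica $\tilde Z$ drawn given $(L^+,Y)$. By Lemmas 2 and 6, $Z'\tilde Z/n\to R_{\gamma^+}$. With probability tending to one, every unit vector of $\mathcal E$ then has squared projection at least $c$ on $\mathrm{span}(\mathbf 1,Z)$. The space $L^+\ominus L$ is conditionally uniform in the complement of this span, so
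$$1-T_k\le(1-c)\frac j{p+j}+o_P(1).$$
As $j$ is of order $n$, chi-square tail bounds make $\hat p$ exponentially small. For some $c_0>0$, we thus have $\langle-\frac12\log\hat p\rangle\ge2c_0n$ with probability tending to one.

Now use the law (1) instead. Let $\mathcal D_l$ be the divergence of the replica law from it. By Lemma 1 and the chain rule, $E\mathcal D_l\le n\,\mathrm{KL}(P\|P_l)+q\kappa$ when $q_l=q$. The entropy inequality gives
$$\log E\big[\hat p_{jl}^{-1/2}\mid L,L^+\big]\ge\langle-\tfrac12\log\hat p\rangle-\mathcal D_l .$$
The left side is therefore at least $c_0n$, except with probability $\mathrm{KL}(P\|P_l)/c_0+o(1)$. Averaging over the artificial columns gives $e_k\ge2^{-l-2}e^{c_0n}/n$, except with twice that probability.

It remains to show that $\inf_l\mathrm{KL}(P\|P_l)=0$. Take rational normal mixtures $g_i\to f$ almost everywhere, and replace $g_i$ by $(1-\epsilon)g_i+\epsilon\phi$, with $\phi$ the standard normal density. The log likelihood ratios are bounded above by the $P$-integrable function $\log^+(f/\epsilon\phi)$. By Fatou's lemma, the limit superior of the divergences is at most $-\log(1-\epsilon)$. ∎

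### E. Proof of Theorem 2(ii)

The case $r=q$ is trivial and the case $r=0$ follows from (iii). So let $0<r<q$ and $d=q-r$. Adding noise columns preserves contiguity. We may therefore decrease $\gamma$ slightly and assume that it is regular, and that $S_{\gamma'}$ has the same range for some $\gamma'<\gamma$.

Write $y=y_{S_\gamma}$, $C_v=E(vv'\mid y)$ and $s(z)=\nabla\log f(z)+\delta z$.

**Lemma 7.** *There is $c>0$ such that, for all $d\times q$ matrices $\Xi$,*
$$E\operatorname{tr}\big[\Xi'C_v\Xi\,\{\mathrm{Cov}(s\mid y)+E(\nabla s\mid y)\}\big]\le-c|\Xi|^2 .$$

*Proof.* Put $S=S_\gamma$ and $M=M_S$, so that $S+\delta I=\delta M^{-1}$. If $\pi$ is the density of $z$ given $y$, then $s=\nabla\log\pi+\delta M^{-1}z-S^{1/2}y$. Integration by parts gives
$$\mathrm{Cov}(s\mid y)+E(\nabla s\mid y)=\delta^2M^{-1}C_SM^{-1}-\delta M^{-1}.$$
With $B=\Xi M^{-1/2}$ and $\tilde C=M^{-1/2}C_SM^{-1/2}$, the left side of the claim equals $\delta^2E\operatorname{tr}(B'C_vB\tilde C)-\delta|B|^2$.

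Let $B_1=(BB')^{1/2}$ and $B_2=(B'B)^{1/2}$. The singular value decomposition of $B$ and Cauchy–Schwarz give
$$\big[E\operatorname{tr}(B'C_vB\tilde C)\big]^2\le E\operatorname{tr}(B_1C_vB_1C_v)\;E\operatorname{tr}(B_2\tilde CB_2\tilde C).$$
The gradient of $\Phi_\gamma$ vanishes at $S$, so its second derivative in the direction $M^{-1/2}B_2M^{-1/2}\succeq0$ is nonpositive. By (2), the second factor is at most $|B|^2/\delta$.

Apply the same argument at $S_{\gamma'}$ in the direction $\mathrm{diag}(0,B_1)$. It bounds the first factor, with $E(vv'\mid y_{S_{\gamma'}})$ in place of $C_v$, by $|B|^2/\delta'$, where $\delta'=1-\gamma'$. Since $S\preceq S_{\gamma'}$, Jensen's inequality gives the same bound for $C_v$. The claim follows with $c=\delta(1-\sqrt{\delta/\delta'})$. ∎

We also need an inequality of Delyon [21]. For independent centered variables $\xi_i$ with variances $\sigma_i^2$,
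$$E\exp\sum_i\big(\xi_i-\xi_i^2/6-\sigma_i^2/3\big)\le1.\tag{4}$$
It follows from $e^{x-x^2/6}\le1+x+x^2/3$.

Write $Z=(U,V)$, and let $L^-$ be the span obtained by omitting the columns $V$. Then $L^-$ follows the $Q$-model with $p-d$ variables. A superscript $-$ refers to this number of variables. Let $N$ be an $n\times d$ orthonormal basis of $L\ominus L^-$.

Write $a\lesssim b$ for $\log a\le\log b+O_P(\kappa^2)$. We prove the cycle
$$\Lambda_Q(L^-)\lesssim\Lambda_Q(L)\lesssim\Lambda_P(L)\lesssim\Lambda_P(L^-)\lesssim\Lambda_Q(L^-).\tag{5}$$
Since $\kappa$ may grow arbitrarily slowly, (5) makes $\log(\Lambda_P/\Lambda_Q)$ tight both at $L$ and at $L^-$. Tightness at $L$ says that $\mathbb P_P$ is contiguous to $\mathbb P_Q$. Tightness at $L^-$ gives the reverse for $p-d$ variables, and hence for $p$ variables.

The second and fourth relations in (5) follow from Markov's inequality. Step 1 proves the first, and Steps 2 and 3 prove the third.

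*Step 1: The first relation.* Let $Y^-$ be a fresh hint for $U$. Draw $\tilde U$ from the law of $U$ given $(L^-,Y^-)$, and put $U^\circ=\tilde U+N\zeta$ with a standard normal $d\times r$ matrix $\zeta$. Let $E'$ average over $(\tilde U,\zeta)$. The divergence of the conditional law of $U^\circ$ from the density $e^{\ell_Q}/\Lambda_Q(L)$ on $L^r$ is
$$\mathcal D=\log\frac{\Lambda_Q(L)}{\Lambda_Q(L^-)}+\mathcal D_0+E'\big[\ell_Q^-(\tilde U)-\ell_Q(U^\circ)\big]-\frac{dr}2\log(2\pi e).$$
Here $\mathcal D_0\ge0$ is the divergence of the law of $U$ given $(L^-,Y^-)$ from its law given $L^-$, so $E\mathcal D_0\le q\kappa$.

Three facts control the term in square brackets:

- The ratio $c_{n,p-d,r}/c_{n,p,r}$ has a finite positive limit.
- $\Sigma(U^\circ)\succeq\Sigma(\tilde U)$, because $N\perp L^-$.
- $\log f_Q(u)+C|u|^2$ is convex, by (B) and because integrals of log-convex functions are log-convex.

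By Jensen's inequality in $\zeta$, that term is at most $C+\frac d2E'\operatorname{tr}\Sigma(\tilde U)$, which has bounded mean. Since $\mathcal D\ge0$, the first relation follows.

The function $\Phi_\gamma$ for $Q$ is the restriction of that for $P$ to the $u$-block, so the two have the same maximum and the same unique maximizer. Since $E\log\Lambda_Q(L)\le E\log\Lambda_P(L)$, Lemma 4 also gives
$$E\mathcal D=o(n).\tag{6}$$

*Step 2: A centering that does not involve $V$.* Let $h:\mathbb R^r\to\mathbb R^q$ be bounded and Lipschitz, and put $g=E(h(U)\mid L^-,Y^-)$. We claim that
$$E|g-\langle h(U)\rangle|^2=o(n).\tag{7}$$
By Lemma 6 in the two models, both $g$ and $\langle h(U)\rangle$ estimate $h(U)$ with mean squared error $n\,\mathrm{mmse}_{S_\gamma}(h)+o(n)$.

Let $W$ consist of $Y$, $Y^-$ and $b$ conditionally independent copies of $U^\circ$. The reference density in $\mathcal D$ depends only on $L$. Hence (6) gives
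$$\mathcal I(Z;W\mid L)\le2q\kappa+bE\mathcal D=o(n).$$
The average $g_b$ of $h(U^\circ)$ over the copies satisfies $E|g_b-g|^2\le Cn/b+C$.

Apply Lemma 5(b) to the estimate $(g_b+\langle h(U)\rangle)/2$, and let $b\to\infty$. It follows that the midpoint of $g$ and $\langle h(U)\rangle$ has mean squared error at least $n\,\mathrm{mmse}_{S_\gamma}(h)-o(n)$. The parallelogram identity proves (7).

We now choose $h$ close in $L^4$ to $E(s(z)\mid u)$. Since $y$ depends on $z$ only through $u$, the variable $E(h\mid y)$ is at least as close to $E(s\mid y)$.

Given $(U,L^-,Y^-)$, the rows of $V$ are independent and, by Lemma 5(a), centered. Hence $|V'g|\le\sqrt{\kappa n}$ with probability tending to one.

*Step 3: The third relation.* Every $\tilde Z\in L^q$ has a unique representation
$$\tilde Z=Z_0+V\Xi,\qquad Z_0\in(L^-)^q,\quad\Xi\in\mathbb R^{d\times q}.$$
Let $\tilde Z$ be a replica. We first show that $\Xi\to0$ in probability.

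Regress $\tilde Z$ on $(\mathbf 1,U,V)$. The coefficient of $V$ tends to zero, because $Z'\tilde Z/n\to R_\gamma$. The residual $\tilde Z_\perp$ has its columns in $L\ominus\mathrm{span}(\mathbf 1,Z)$. Given $(Z,L,\tilde Z)$, the law of $L^-$ is invariant under rotations of that space, so $N'\tilde Z_\perp=O_P(1)$. Finally, $N'\tilde Z=N'V\Xi$ and $V'NN'V/n\to\delta I_d$. Together these facts give $\Xi\to0$.

Let $\bar z_0$ be the row mean of $Z_0$, and put
$$s_i=\nabla\log f(z_{0i})+\tfrac mn\Sigma(Z_0)^{-1}(z_{0i}-\bar z_0).$$
By (A) and (B), $n^{-1}\sum_i|s_i-s(\tilde z_i)|^4\to0$ in probability. Taylor's formula for $\log f$ and concavity of $\log\det$ give
$$\ell(\tilde Z)-\ell(Z_0)\le\sum_iv_i'\Xi s_i+\tfrac12\sum_iv_i'\Xi\,\nabla s(\tilde z_i)\,\Xi'v_i+o_P(n)|\Xi|^2 .$$
Define
$$\xi_i=v_i'\Xi(s_i-g_i),\qquad\sigma_i^2=(s_i-g_i)'\Xi'\,E(vv'\mid u=u_i)\,\Xi(s_i-g_i).$$

Apply (7) and Lemma 6 to the pair $(Z,\tilde Z)$. The coefficients of the quadratic forms $n^{-1}\sum\xi_i^2$ and $n^{-1}\sum\sigma_i^2$ in $\Xi$ converge in probability. By the choice of $h$, their common limit is as close as we wish to $E\operatorname{tr}[\Xi'C_v\Xi\,\mathrm{Cov}(s\mid y)]$. Likewise, the sum containing $\nabla s$, divided by $n$, converges to the form $E\operatorname{tr}[\Xi'C_v\Xi\,E(\nabla s\mid y)]$.

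Lemma 7 therefore shows that, with probability tending to one,
$$\ell(\tilde Z)\le\ell(Z_0)+\sum_i\Big(\xi_i-\frac{\xi_i^2}6-\frac{\sigma_i^2}3\Big)+\sqrt{\kappa n}\,|\Xi|-cn|\Xi|^2.\tag{8}$$

Let $\mathcal G$ be the set of $\tilde Z\in L^q$ for which (8) holds and $\det\Sigma(Z_0)\ge\frac12$. Take $\mathcal G$ to be empty if $|V|^2>2dn$. This set does not depend on $Y$, and it contains the replica with probability tending to one.

The log density of the replica law relative to $e^\ell/\Lambda_P(L)$ has a positive part with mean at most $q\kappa+1$. At the replica it is thus below $\kappa^2$ with probability tending to one. Consequently,
$$\Lambda_P(L)\lesssim\int_{\mathcal G}e^\ell .$$

Change variables to $(Z_0,\Xi)$. On $\mathcal G$ the Jacobian is at most $Cn^{dq/2}$, and $\ell(Z_0)\le\ell^-(Z_0)+C$. For fixed $(Z_0,\Xi)$, the vectors $s_i-g_i$ do not depend on $V$. So (4), (8) and Fubini's theorem give
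$$E\Big[\int_{\mathcal G}e^\ell\,\Big|\,U,L^-,Y^-\Big]\le Cn^{dq/2}\Lambda_P(L^-)\int e^{\sqrt{\kappa n}|\Xi|-cn|\Xi|^2}d\Xi\le Ce^{C\kappa}\Lambda_P(L^-).$$
The conditional Markov inequality proves the third relation and completes (5). ∎

### F. Proof of Theorem 2(iii)

Suppose first that $r(\gamma)=0$, so that $\mathcal M_\gamma=\{0\}$. Draw $\tilde Z$ given $L$ alone. For centered $a,b\in L^2(P)$, we claim that
$$n^{-1}\sum_ia(z_i)b(\tilde z_i)\to0\quad\text{in probability}.\tag{9}$$
It suffices to treat bounded $a$ and $b$. The second moment is then $n^{-2}E\operatorname{tr}(B_aB_b)$, where $B_a=E(a(Z)a(Z)'\mid L)$. Conditioning also on the hint can only increase $E|B_a|^2$, and with the hint this quantity is $o(n^2)$ by Lemma 6. Cauchy–Schwarz proves (9).

Let $\Theta=n^{-1/2}\sum_iz_i\tilde z_i'$. By (9), there is $\epsilon_n\to0$ such that the following event $\mathcal G$ has probability tending to one:

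- $|\Theta|\le\epsilon_n\sqrt n$;
- both sample means have norm at most $n^{-1/3}$, and both sample covariance matrices are within $\epsilon_n$ of $I$;
- $n^{-1}\sum_i(z_i'B\tilde z_i)^2\le(1+\epsilon_n)|B|^2$ for all $q\times q$ matrices $B$.

Let $E_\otimes$ refer to independent $Z$ and $\tilde Z$. Lemma 1, applied to $P$ and to $P\otimes P$, gives
$$E[\Lambda_P(L)1_{\mathcal G}]=E_\otimes[\Psi1_{\mathcal G}],\qquad\Psi=\frac{c_{n,p,q}^2}{c_{n,p,2q}}\prod_{i=1}^q(1-\varrho_i^2)^{-m/2},$$
where the $\varrho_i$ are the sample canonical correlations of $Z$ and $\tilde Z$. By the central limit theorem, $\Psi$ converges in law to $\gamma^{q^2/2}\exp(\delta\chi^2_{q^2}/2)$, which has mean one.

On $\mathcal G$, we eventually have $\Psi\le Ce^{t|\Theta|^2/2}$ for any fixed $t>\delta$. By (4),
$$E_\otimes\big[e^{\operatorname{tr}(B'\Theta)}1_{\mathcal G}\big]\le e^{(1+\epsilon_n)|B|^2/2}.$$
Integrating over a Gaussian $B$ shows that $E_\otimes[e^{t|\Theta|^2/2}1_{\mathcal G}]$ stays bounded for every $t<1$. Hence $\Psi1_{\mathcal G}$ is uniformly integrable, and $\limsup E[\Lambda_P1_{\mathcal G}]\le1$.

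Since $E\Lambda_P^{-1}\le1$, it follows that $E[(\Lambda_P+\Lambda_P^{-1}-2)1_{\mathcal G}]\to0$. Thus $\Lambda_P\to1$ in $\mathbb P_P$-probability, which is convergence in total variation.

If $u$ and $v$ are independent, then $\Phi_\gamma$ is additive on block diagonal matrices. As $S_\gamma$ is the largest maximizer, the law of $v$ has detectable dimension zero. Apply the case just proved to $v$ with $p-r$ variables, and then append the independent columns $U$ to both models. This cannot increase their total variation distance. ∎

## References

[1] K. Nordhausen, H. Oja, D. E. Tyler and J. Virta, "Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace," arXiv:1701.06836, 2017.

[2] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *J. Mach. Learn. Res.*, vol. 7, 2006.

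[3] K. Nordhausen, H. Oja and D. E. Tyler, "Asymptotic and bootstrap tests for subspace dimension," arXiv:1611.04908, 2016.

[4] U. Radojičić and K. Nordhausen, "Non-Gaussian component analysis: testing the dimension of the signal subspace," arXiv:2007.02751, 2020.

[5] Z. Jin, B. B. Risk and D. S. Matteson, "Optimization and testing in linear non-Gaussian component analysis," arXiv:1712.08837, 2017.

[6] P. J. Bickel, G. Kur and B. Nadler, "Projection pursuit in high dimensions," *Proc. Natl. Acad. Sci. USA*, vol. 115, 2018.

[7] A. Montanari and K. Zhou, "Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks," arXiv:2206.06526, 2022.

[8] S. Mukherjee, S. S. Mukherjee and D. Ghoshdastidar, "Wasserstein projection pursuit of non-Gaussian signals," arXiv:2302.12693, 2023.

[9] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

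[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[11] M. Aizenman, R. Sims and S. L. Starr, "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model," *Phys. Rev. B*, vol. 68, 2003.

[12] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Related Fields*, vol. 173, 2019.

[13] A. El Alaoui, F. Krzakala and M. I. Jordan, "Fundamental limits of detection in the spiked Wigner model," *Ann. Statist.*, vol. 48, 2020.

[14] E. Mossel, A. Sly and Y. Sohn, "Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs," arXiv:2406.15957, 2024.

[15] W. Luo and B. Li, "On order determination by predictor augmentation," *Biometrika*, vol. 108, 2021.

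[16] V. Vovk and R. Wang, "E-values: calibration, combination and applications," *Ann. Statist.*, vol. 49, 2021.

[17] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[19] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[21] B. Delyon, "Exponential inequalities for sums of weakly dependent variables," *Electron. J. Probab.*, vol. 14, 2009.
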